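# A Short Convergence Proof for Redundancy-Infused SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddadpour, Kamani, Mahdavi and Cadambe (2019) state two convergence bounds for local SGD with redundant data (RI-SGD), their Theorems 4.1 and 4.2. We prove the first in two lines and the second in about a page with one lemma, losing nothing in the constants. As printed, the second theorem admits large learning rates for which it is false, and we give a counterexample. Our version covers all of its learning rates that the first theorem also admits. It also covers all that remain once a factor lost in the original proof is restored.

## A. Notation and Assumptions

We call the source paper HKMC. Its statements and equation numbers are taken from its supplementary material, and its assumptions are given in the form in which the proofs there use them.

*Table 1. Parameters.*

| Symbol | Meaning |
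|---|---|
| $p$ | number of workers, and of data chunks |
| $F=\sum_{i=1}^p f_i$ | objective, where $f_i$ is the differentiable loss on chunk $i$ |
| $S_j$ | the chunks stored at worker $j$, any set of size $q\ge1$ |
| $\gamma=q/p$, $r=p-q$ | data budget, and number of chunks a worker lacks |
| $\eta,\tau,T$ | learning rate, averaging period, number of iterations |

All workers start at the same point $\mathbf x^{(1)}$. At iteration $t$, worker $j$ draws a stochastic gradient $\tilde{\mathbf g}^{(t)}_{j,i}$ for each $i\in S_j$ and sets
$$\mathbf x_j^{(t+1)}=\mathbf x_j^{(t)}-\eta\sum_{i\in S_j}\tilde{\mathbf g}^{(t)}_{j,i}.$$
If $\tau$ divides $t$, the new models are then replaced by their mean. Write $\bar{\mathbf x}^{(t)}=\frac1p\sum_j\mathbf x_j^{(t)}$, and let $\mathbb A=\frac1T\sum_{t=1}^T$ denote the time average. The quantity to be bounded is
$$\mathcal E=\mathbb A\,\mathbb E\|\nabla F(\bar{\mathbf x}^{(t)})\|^2 .$$

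**Assumption 1.** Given the past, the $\tilde{\mathbf g}^{(t)}_{j,i}$ are independent, with means $\nabla f_i(\mathbf x_j^{(t)})$.

**Assumption 2.** $\nabla F$ is $L$-Lipschitz, and $F\ge F^*$.

**Assumption 3.** Given the past, $\tilde{\mathbf g}^{(t)}_{j,i}$ has variance at most $C_1\|\nabla f_i(\mathbf x_j^{(t)})\|^2+C_2^2/p$.

**Assumption 4.** $|\langle\nabla f_i(\mathbf x),\nabla f_m(\mathbf y)\rangle|\le\beta$ for all $i,m,\mathbf x,\mathbf y$. Equivalently, $\|\nabla f_i\|^2\le\beta$ everywhere, for each $i$.

**Remark 1.** HKMC describe Assumption 4 as weaker than a gradient bound, but the case $i=m$ is needed. Their Eq. (54) bounds $\langle\nabla F(\bar{\mathbf x}^{(t)}),\nabla f_i(\mathbf x_j^{(t)})\rangle$ by $p\beta$ for $i\notin S_j$. One of these $p$ terms pairs chunk $i$ with itself, and the two points coincide at the start and after each averaging. If only $i\neq m$ is assumed, both theorems are false (Example 1). For $\gamma=1$ that step is absent, and Remark 4 shows that we do not need $i=m$ either.

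We abbreviate
$$B=\frac{2[F(\mathbf x^{(1)})-F^*]}{\eta T}+\frac{\eta L\gamma C_2^2}{p}+\eta^2L^2(\tau-1)\gamma C_2^2,$$
$$\lambda=\eta L+\eta^2L^2\tau(\tau-1),\qquad \nu=C_1\Big(\frac{\eta L}{p}+2\eta^2L^2(\tau-1)\Big).$$
The learning-rate conditions of HKMC are expressed through
$$\Lambda=\eta^2L^2\Big(2\tau C_1\frac{p+1}{p}+\tau(\tau-1)\Big)+\frac{\eta L(C_1+\gamma p^2)}{p}\ \ge\ \lambda+\nu .$$

## B. Convergence Results

Let $\tilde{\mathbf G}^{(t)}=\sum_j\min_{i\notin S_j}\|\nabla f_i(\mathbf x_j^{(t)})\|^2$, read as $0$ when $q=p$.

**Theorem B.1** (HKMC, Theorem 4.1). *Under Assumptions 1–4, if $\Lambda\le1$, then*
$$\mathcal E\le B-(1-\gamma)\,\mathbb A\,\mathbb E\tilde{\mathbf G}^{(t)}+p^2\Big(3\gamma^2-4\gamma+3-\frac1p\Big)\beta. \tag{1}$$

The next bound has a residual that vanishes at full redundancy. It is the one that yields linear speedup.

**Theorem B.2.** *Under Assumptions 1–4, suppose that $\rho>0$ satisfies*
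$$\sum_j\|\nabla F(\mathbf x_j^{(t)})\|^2\ge\rho\sum_j\sum_{i\in S_j}\|\nabla f_i(\mathbf x_j^{(t)})\|^2 \tag{2}$$
*for $1\le t\le T$, and that*
$$\min\{\rho,q\}\,\lambda+\nu\le\rho. \tag{3}$$
*Then*
$$\mathcal E\le B+2p^2(1-\gamma)\beta. \tag{4}$$

**Corollary B.2.1** (HKMC, Theorem 4.2). *Under Assumptions 1–4, suppose that (2) holds at each time $t\le T$ with a constant $\rho^{(t)}>\Lambda$. Then (4) holds in each of the following cases:*

1. *$\Lambda\le1$, which is automatic if some $\rho^{(t)}\le1$.*
2. *The inequalities $\rho^{(t)}>\Lambda$ remain true when $\tau(\tau-1)$ is replaced by $q\tau(\tau-1)$ in $\Lambda$.*

*Proof.* In case 1, take $\rho=\Lambda$. The left side of (3) is then at most $\lambda+\nu\le\rho$. In case 2, take $\rho=\min_t\rho^{(t)}$. The left side is then at most $q\lambda+\nu\le\rho$. □

**Remark 2.** The printed statements differ from ours in three ways.

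- HKMC multiply the last term of $B$ by $(p+1)/p$, so our bounds are slightly smaller.
- Their Eq. (24) and Table 3 show an extra factor $\eta$ in the $\beta$ term. Dividing their Eq. (23) by $\eta/2$ gives the $\beta$ term of (1), and their Eq. (70) has that of (4). With the extra $\eta$, both bounds are false (Example 1).
- They ask only for $\rho^{(t)}>\Lambda$, as spelled out in their Corollary F.0.1. We do not prove (4) under that condition alone, because it is then false (Example 2). The factor $q$ in case 2 is present in their Eqs. (59)–(63), but missing from Lemma H.3, which those equations are meant to prove.

**Remark 3.** For $\eta=\sqrt p/(L\sqrt T)$ and $\tau\le1+\sqrt T/p^{3/2}$,
$$B\le\frac{2L[F(\mathbf x^{(1)})-F^*]+2C_2^2}{\sqrt{pT}}.$$
Here $\limsup_{T\to\infty}\Lambda\le p^{-2}$. So for $p\ge2$ and large $T$, the linear-speedup regime of HKMC falls under case 1.

## C. Comparison with Related Analyses

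The only earlier proof of these two theorems that we know is that of HKMC. It uses six lemmas and occupies their Eqs. (14)–(70). It expands gradients chunk by chunk, counts the cross terms, and unrolls both the local and the averaged models. Table 2 lists the closest results.

*Table 2. Error added to the bound for synchronous SGD. Here $\Gamma$ bounds the second moment of a stochastic gradient.*

| Analysis | Additional error | Data per worker |
|---|---|---|
| Yu et al. (2018) | $4\eta^2L^2\tau^2\Gamma$ | own shard |
| Wang & Joshi (2018) | $\eta^2L^2(\tau-1)C_2^2$ | all data |
| HKMC | $\frac{p+1}p\eta^2L^2(\tau-1)\gamma C_2^2+2p^2(1-\gamma)\beta$ | $q$ chunks |
| Theorem B.2 | $\eta^2L^2(\tau-1)\gamma C_2^2+2p^2(1-\gamma)\beta$ | $q$ chunks |

The argument of Yu et al. is short, but its error is quadratic in $\tau$, so it does not give (4). Wang and Joshi treat full data access within a mixing-matrix framework. Analyses for heterogeneous data, such as Haddadpour & Mahdavi (2019), Koloskova et al. (2020) and Morishita (2026), use smoothness of each local objective, whereas here only $F$ is smooth. Our proof uses no matrices, no recursion for the drift and no expansion over pairs of chunks. It also needs no symmetry in the data allocation, and $\tau$ need not divide $T$.

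Several ingredients are standard:

- The descent inequality is that of Ghadimi & Lan (2013), applied to the averaged model as in Stich (2018).
- The splitting of the drift into a gradient part and a noise part appears in Wang & Joshi (2018) and Stich & Karimireddy (2019).
- The identity in Case 1 below is the one HKMC use.
- Completing the square against a biased direction, as in Case 2, is familiar from biased SGD (Ajalloeian & Stich, 2020).

What we add is the observation in Section D and the final step of Section E. That step completes the square against the larger of the full and the stored gradient. It also groups the missing chunks with the gradient part of the drift, which produces exactly the constant in (4).

## D. Proof of Theorem B.1

Assumption 4 gives $\mathcal E\le p^2\beta$ and $(1-\gamma)\tilde{\mathbf G}^{(t)}\le r\beta$. Since $B\ge0$ and $q,r$ are integers, (1) follows from
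$$p^2\Big(3\gamma^2-4\gamma+3-\frac1p\Big)=p^2+r+q(q-1)+2r(r-1)\ \ge\ p^2+r. \qquad\square$$

Thus (1) holds for every learning rate, and the information about the algorithm lies in Theorem B.2.

## E. Proof of Theorem B.2

For $p$-tuples $u,v$ of random vectors, put
$$(u,v)=\frac1p\sum_j\mathbb E\langle u_j,v_j\rangle,\qquad |u|^2=(u,u).$$
Identify a single random vector $c$ with the tuple $(c,\dots,c)$. The mean $u\mapsto\bar u$ is the orthogonal projection onto such tuples. Hence $(c,\bar u)=(c,u)$, $|\bar u|\le|u|$ and $|u-\bar u|\le|u-c|$.

Define
$$a_t=\nabla F(\bar{\mathbf x}^{(t)}),\qquad h_t=\big(\nabla F(\mathbf x_j^{(t)})\big)_j,\qquad g_t=\Big(\sum_{i\in S_j}\nabla f_i(\mathbf x_j^{(t)})\Big)_j,$$
and let $e_t=\big(\sum_{i\in S_j}\tilde{\mathbf g}^{(t)}_{j,i}\big)_j-g_t$ be the noise. Set
$$G_t=\frac1p\sum_j\sum_{i\in S_j}\mathbb E\|\nabla f_i(\mathbf x_j^{(t)})\|^2,\qquad G=\mathbb A G_t,\qquad U=\mathbb A|g_t|^2,\qquad H=\mathbb A|h_t|^2 .$$
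Cauchy–Schwarz gives $U\le qG$, and (2) gives $\rho G\le H$. By Assumptions 1 and 3,
$$|e_t|^2\le C_1G_t+\gamma C_2^2,\qquad |\bar e_t|^2=|e_t|^2/p,\qquad (e_s,e_t)=0\quad(s\ne t). \tag{5}$$
By Assumption 4,
$$|a_t|\le p\sqrt\beta,\qquad |g_t|\le q\sqrt\beta,\qquad |h_t-g_t|\le r\sqrt\beta. \tag{6}$$

At every iteration, $\bar{\mathbf x}^{(t+1)}=\bar{\mathbf x}^{(t)}-\eta(\bar g_t+\bar e_t)$, and $\bar e_t$ has conditional mean zero. Smoothness therefore gives
$$\mathbb EF(\bar{\mathbf x}^{(t+1)})\le\mathbb EF(\bar{\mathbf x}^{(t)})-\eta(a_t,g_t)+\frac{\eta^2L}2\Big(|g_t|^2+\frac{C_1G_t+\gamma C_2^2}p\Big). \tag{7}$$
The effect of the local updates is controlled by one lemma, proved in Section F.

**Lemma E.1.** *There are numbers $D_t,M_t\ge0$ such that $|a_t-h_t|\le D_t+M_t$ and*
$$2\mathbb A(D_t^2+M_t^2)\le\eta^2L^2(\tau-1)\big(\tau U+2C_1G+\gamma C_2^2\big),\qquad 2\mathbb AD_t\le\eta L(\tau-1)q\sqrt\beta .$$

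Multiply (7) by $2/\eta$, average over $t$ so that the values of $F$ telescope, and add the first displayed bound of the lemma. This gives
$$R:=2\mathbb A\big[(a_t,g_t)+D_t^2+M_t^2\big]\le B+\lambda U+\nu G. \tag{8}$$

**Final step.** We show that $\mathcal E\le B+2pr\beta$, which is (4).

*Case 1: $U\le H$.* Then $U\le\min\{1,q/\rho\}H$ and $G\le H/\rho$, so (3) and (8) give $R\le B+H$. Hence
$$\mathcal E+H=\mathbb A\big[2(a_t,g_t)+|a_t-h_t|^2+2(a_t,h_t-g_t)\big]\overset{①}{\le}R+2pr\beta\le B+H+2pr\beta,$$
where ① uses $|a_t-h_t|^2\le2D_t^2+2M_t^2$ and (6).

*Case 2: $U>H$.* Then $\rho G<U\le qG$, so $\rho<q$ and (3) reads $\lambda+\nu/\rho\le1$. Thus (8) gives $R\le B+U$. Also $\eta L(\tau-1)\le\sqrt\lambda\le1$. Hence
$$\begin{aligned}
\mathcal E+U&=\mathbb A\big[2(a_t,g_t)+|a_t-g_t|^2\big]\\
&\overset{②}{\le}2\mathbb A\big[(a_t,g_t)+(D_t+r\sqrt\beta)^2+M_t^2\big]\\
&=R+4r\sqrt\beta\,\mathbb AD_t+2r^2\beta\\
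&\overset{③}{\le}B+U+2r(q+r)\beta,
\end{aligned}$$
where ② uses $|a_t-g_t|\le(D_t+r\sqrt\beta)+M_t$, and ③ uses $2\mathbb AD_t\le q\sqrt\beta$. Since $q+r=p$, the proof is complete. □

**Remark 4.** Let $\gamma=1$. Then $g_t=h_t$, and the identity in Case 1 with (8) gives $\mathcal E\le B+(\lambda-1)H+\nu G$ without Assumption 4. So Theorem B.2 does not need that assumption.

Theorem B.1 then needs it only for $i\ne m$. Indeed, expanding $\|\nabla F\|^2$ gives $G_t\le|h_t|^2+p(p-1)\beta$. Together with $\lambda+\nu\le1$, this yields $\mathcal E\le B+p(p-1)\beta$, which implies (1). In both situations, smoothness and the bound on $G_t$ keep all second moments finite, by induction on $t$.

## F. Proof of Lemma E.1

Let $k_t=(t-1)\bmod\tau$ and $I_t=\{t-k_t,\dots,t-1\}$. At time $t-k_t$ all workers hold a common model $c$. The tuple $X_t=(\mathbf x_j^{(t)})_j$ therefore equals $c-\eta\sum_{s\in I_t}(g_s+e_s)$, and
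$$|a_t-h_t|\overset{①}{\le}L|X_t-\bar X_t|\overset{②}{\le}L|X_t-c|\overset{③}{\le}\underbrace{\eta L\sum_{s\in I_t}|g_s|}_{D_t}+\underbrace{\eta L\Big(\sum_{s\in I_t}|e_s|^2\Big)^{1/2}}_{M_t}.$$
Here ① is smoothness, ② is the projection property, and ③ is the triangle inequality together with the orthogonality in (5).

By Cauchy–Schwarz, (5) and (6),
$$D_t^2\le\eta^2L^2k_t\sum_{s\in I_t}|g_s|^2,\qquad M_t^2\le\eta^2L^2\Big(C_1\sum_{s\in I_t}G_s+k_t\gamma C_2^2\Big),\qquad D_t\le\eta Lk_tq\sqrt\beta .$$
For fixed $s$, the times $t$ with $s\in I_t$ have distinct values $k_t\in\{1,\dots,\tau-1\}$. So there are at most $\tau-1$ of them, and their $k_t$ sum to at most $\tau(\tau-1)/2$. Moreover $\mathbb Ak_t\le(\tau-1)/2$, also when the last period is incomplete. Averaging the three bounds over $t$ proves the lemma. □

## G. Counterexamples

These examples justify Remarks 1 and 2. The proofs above do not use them.

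**Example 1 (Assumption 4 and the extra factor $\eta$).** Take $p=T=2$, $q=\tau=1$, $S_j=\{j\}$ and exact gradients, so that $C_1=C_2=0$. On $\mathbb R^2$ let $f_i(z_1,z_2)=L\phi(z_i)$, where $\phi(z)=z^2/2$ for $|z|\le1$ and $\phi(z)=|z|-\frac12$ otherwise. Start at $(1,1)$ with $\eta=1/L$.

The second iterate is $(\frac12,\frac12)$. We have $\Lambda=1$, and (2) holds with $\rho=2$. However,
$$\mathcal E=\tfrac54L^2,\qquad B=L^2 .$$
Gradients of different chunks are orthogonal at all pairs of points. If Assumption 4 concerned only $i\ne m$, we could take $\beta=0$, and both (1) and (4) would fail. With Assumption 4 as stated, $\beta=L^2$. A residual of order $\eta\beta=L$ then cannot cover the gap $L^2/4$ when $L$ is large.

**Example 2 (the condition $\rho>\Lambda$ is not sufficient).** We use the known failure of one-shot averaging when workers settle at different critical points (Zhang et al., 2016).

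On $\mathbb R$ let $F(x)=\cos x_+$, where $x_+=\max\{x,0\}$, and let $f_i=F/p$. Take
$$q=p,\quad L=1,\quad \eta=\tfrac12,\quad \tau=T,\quad x^{(1)}=0,\quad C_1=0,\quad C_2=1/T.$$
Gradients are exact except at $0$, where each carries independent $N(0,C_2^2/p)$ noise. Assumptions 1–4 hold, and (2) holds with $\rho=p$. For $p\ge T^2$,
$$\Lambda=\tfrac14T(T-1)+\tfrac p2<\rho .$$
The right side of (4) is at most $9/T$, even with the factor $(p+1)/p$.

Up to time $T$, the workers are independent copies of a process $y_t$ whose law does not depend on $p$. Namely, $y_2\sim N(0,1/(4T^2))$, and afterwards $y_{t+1}=y_t+\frac12\sin((y_t)_+)$ almost surely. This map is increasing and fixes the negative numbers and the multiples of $\pi$, so $|y_t|\le|y_2|+\pi$. On $[0,\pi/2]$ it multiplies $y$ by at least $1+1/\pi$. On $[\pi/2,\pi]$ it multiplies $\pi-y$ by at most $1-1/\pi$. Consequently:

- On the event $y_2<0$, which has probability $\frac12$, we have $y_t=y_2$ for all $t\ge 2$.
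- On the event $T^{-2}\le y_2\le\pi$, whose probability tends to $\frac12$, the process stays within $1/T$ of $\pi$ after $O(\log T)$ steps.

Hence $\mathbb Ey_t\to\pi/2$ as $T\to\infty$, uniformly over $T/2\le t\le T$. Fix $T>20$ so large that $F'(\mathbb Ey_t)^2\ge0.9$ for these $t$. The law of large numbers and bounded convergence give
$$\liminf_{p\to\infty}\mathcal E\ge0.45>9/T,$$
so (4) fails for large $p$.

In this example $\lambda$ is fixed and $\nu=0$. So when $\rho=q=p$, the factor $\min\{\rho,q\}$ in (3) cannot be replaced by any $o(p)$. We do not claim that the constant in (3) is optimal.
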